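# Metropolis Markov chains started from a point: accepted moves, diffusions and mixing times for all log-concave targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the random walk Metropolis algorithm, run with a fixed proposal variance from a single point, mixes in polynomial time on every log-concave distribution on $\mathbb R^d$. Rejected proposals are counted, and no smoothness, warm start, adaptation or annealing is used. Suppose the target has second moment at most $R^2$ about the starting point, and its density is within a factor $e^d$ of its maximum on a ball of radius $r$ around that point. Then $\tilde{\mathcal O}(d^3R^2/r^2)$ steps suffice, and no proposal variance does better on this class, up to logarithms. The main tool holds for every proposal variance: after $\tilde{\mathcal O}(d^2)$ acceptances, the chain of accepted moves stays close in total variation to a Langevin diffusion for all time.

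## 1 Introduction

### 1.1 Results for Metropolis Markov chains

Let $\pi=e^{-U}$ be a probability density on $\mathbb R^d$, with $U:\mathbb R^d\to(-\infty,\infty]$ convex, and let $\varphi_\sigma$ be the density of $\mathcal N(0,\sigma^2I_d)$. The *random walk Metropolis* (RWM) chain $(X_N)$ has kernel
$$P(x,\mathrm dy)=\varphi_\sigma(y-x)\min\Big\{1,\frac{\pi(y)}{\pi(x)}\Big\}\,\mathrm dy+(1-\alpha(x))\,\delta_x(\mathrm dy),$$
where $\alpha(x)$ is the probability of accepting a proposal made from $x$.

Andrieu, Lee, Power and Wang (2024) bounded the mixing time of this chain from feasible starting distributions when $U$ is smooth and strongly convex. Their argument rests on a lower bound for $\inf_x\alpha(x)$. For general log-concave targets this infimum can be far too small. On a cube it is at most $2^{-d}$ for every $\sigma$, so the spectral gap is exponentially small.

A warm start avoids the difficulty, since the chain then inherits from $\pi$ the property of rarely visiting points where $\alpha$ is small. A chain started from a point must spread out by a factor exponential in $d$, and might fall into such a trap on the way. We show that, with a suitable step size, it does not. The following combines Theorems 15 and 16. Throughout, $c$ and $C$ denote positive universal constants.

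**Theorem 1.** *Let $x_0\in\mathbb R^d$ and $0<r\le R$ satisfy*
$$U\le\inf U+d\ \text{ on }\mathsf B(x_0,r),\qquad \int|x-x_0|^2\,\pi(\mathrm dx)\le R^2.\tag{1}$$

1. *For $\varepsilon\in(0,\frac12)$, put $\eta=c\varepsilon/\log(2dR/(r\varepsilon))$ and $\sigma=\eta^4\,r\,d^{-3/2}$. Then*
$$\|P^N(x_0,\cdot)-\pi\|_{\rm TV}\le\varepsilon\qquad\text{for all }N\ge C\eta^{-9}\cdot d^3R^2/r^2.$$
2. *Let $d\ge2$, $R\ge2r$ and $M:=d^3R^2/r^2\le e^d$. There is a log-concave target satisfying (1) such that, for every $\sigma>0$,*
$$\|P^N(x_0,\cdot)-\pi\|_{\rm TV}>\tfrac14\qquad\text{for all }N<cM/\log^2M.$$

Up to constants, (1) is the usual normalization for sampling from an evaluation oracle. The potential may have kinks, arbitrarily steep walls and hard constraints. Theorem 15 also covers any starting point in the interior of the support, and it replaces $R^2$ by a smaller isoperimetric quantity, such as the log-Sobolev constant.

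Warm-start analyses use steps of order $r/d$ rather than $r/d^{3/2}$. We locate the source of this difference. For $\sigma$ up to order $r/d$, the only possible obstruction to fast mixing is the time spent on the first $\tilde{\mathcal O}(d^2)$ accepted moves.

To prove these results we study the chain of accepted moves. Its invariant density $\nu\propto\alpha\pi$ is again log-concave. Theorem 11 shows, for *any* $\sigma$, that this chain eventually follows the Langevin diffusion for $\nu$, with each move worth time $\sigma^2/2$. The error is measured in total variation on $\mathbb R^d$, is uniform in time, and involves no derivative of $U$. The diffusion has log-Lipschitz densities, and we show that such densities cannot concentrate where $\alpha$ is small.

### 1.2 Roadmap

Section 2 introduces the chain of accepted moves and proves the convexity inequality on which the paper depends. Section 3 compares this chain with the diffusion. Section 4 bounds rejection rates under log-Lipschitz densities. Section 5 combines these results into upper bounds on the mixing time of RWM, and gives the matching lower bound.

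### 1.3 Related work

Our starting point is Andrieu et al. (2024), whose Section 4.4 observes that sharp growth of $U$ near its minimum forces smaller step sizes. Our lower bound uses this effect. Liu and Tong (2026) and Power (2026) extend their approach to classes of non-smooth and steep potentials, again through uniform bounds on $\alpha$. Andrieu and Power (2026) transfer Poincaré inequalities from diffusions to Metropolis chains by smoothing. Our Corollary 8 is a statement of that type.

For general log-concave targets, Metropolis chains with uniform proposals in a ball have been analysed from warm starts (Lovász and Simonovits, 1993; Lovász and Vempala, 2007). The chain of accepted moves on a convex body is the *speedy walk* of Kannan et al. (1997). It mixes from any point (Kannan et al., 2006; Lee and Vempala, 2018), but those bounds do not count rejections. Polynomial guarantees from a point are known for other algorithms, notably hit-and-run (Lovász and Vempala, 2006) and annealing schemes (Kook and Vempala, 2025, 2026). We know of no earlier polynomial bound for the unmodified Metropolis chain in this generality.

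Diffusion limits for RWM, at stationarity (Roberts et al., 1997; Yang et al., 2020) and in the transient phase (Christensen et al., 2005), concern weak convergence for smooth, structured targets. They do not exclude rare traps. Our comparison instead adapts the relative entropy method of Yau (1991). The proof of Lemma 5 uses a transport formula for second derivatives of marginals, in the spirit of Ball et al. (2003), together with an inequality of Kolesnikov and Livshyts (2021).

### 1.4 Notation

See Appendix A.

## 2 Accepted moves, convexity and the Langevin diffusion

In Sections 2 and 3, $\sigma>0$ is arbitrary. The following is assumed until the end of Section 4. No constant depends on it, and it is removed in Appendix B.

**Assumption 2.** $U$ is finite and $C^\infty$, and $\nabla^2U$ is positive definite everywhere.

**Definition 3** (Accepted moves). Let $\tau_0=0$, let $\tau_k$ be the time of the $k$th acceptance, and put $Y_k=X_{\tau_k}$. Define
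$$w(x,y)=\frac{\varphi_\sigma(x-y)\min\{\pi(x),\pi(y)\}}{\pi(\alpha)},\qquad\nu(x)=\int w(x,y)\,\mathrm dy=\frac{\alpha(x)\pi(x)}{\pi(\alpha)}.$$
Then $(Y_k)$ is a $\nu$-reversible Markov chain with kernel $S_x(\mathrm dy)=w(x,y)\,\mathrm dy/\nu(x)$. Given $(Y_k)$, the number of rejections $J_k=\tau_{k+1}-\tau_k-1$ has mean $1/\alpha(Y_k)-1$.

We also define
$$\beta(y,t)=\int_{\{U\le t\}}\varphi_\sigma(x-y)\,\mathrm dx,\qquad e^{-\hat W(y,t)}=\int\varphi_\sigma(x-y)e^{-\max\{U(x),t\}}\,\mathrm dx=\int_t^\infty e^{-s}\beta(y,s)\,\mathrm ds,$$
and $W(y)=\hat W(y,U(y))$, so that $e^{-W}=\alpha\pi$. The mean accepted step and the probability that it goes downhill are
$$b(y)=\int(x-y)\,S_y(\mathrm dx),\qquad p(y)=S_y(\{U<U(y)\}).$$

**Lemma 4.**

1. *$\hat W$ and $W$ are convex, and $W\in C^2$.*
2. *$b(y)=-\sigma^2(\nabla_y\hat W)(y,U(y))=\sigma^2\{p(y)\nabla U(y)-\nabla W(y)\}$.*
3. *$S_x$ has Poincaré constant at most $\sigma^2$, and $\int|y-x|^2S_x(\mathrm dy)\le d\sigma^2$.*
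4. *$S$ is positive on $\mathrm L^2(\nu)$, and $P$ is positive on $\mathrm L^2(\pi)$.*

*Proof.* The function $\hat W$ is convex by Prékopa's theorem and nondecreasing in $t$, so $W$ is convex. Since $\beta$ is smooth on $\{t>\min U\}$, $W$ is smooth away from the minimizer $x_*$. Also
$$e^{-W(y)}=(\pi*\varphi_\sigma)(y)-\int_{\min U}^{U(y)}e^{-s}\beta(y,s)\,\mathrm ds.$$
By the Morse lemma, the last term and its first two derivatives are $\mathcal O(|y-x_*|^d)$ near $x_*$. This proves part 1.

Part 2 follows by differentiation, as $\partial_t\hat W(y,U(y))=p(y)$.

The potential of $S_x$ is $|y-x|^2/(2\sigma^2)$ plus the convex function $\max\{U(y),U(x)\}$, which is minimized at $y=x$. Strong convexity gives the Poincaré inequality, and integration by parts against $y-x$ gives the moment bound.

Finally, $w$ is a product of positive semidefinite kernels, and
$$\pi(\psi P\psi)=\pi(\alpha)\,\nu(\psi S\psi)+\pi((1-\alpha)\psi^2).\qquad\square$$

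The next lemma is the key to dispensing with smoothness. The gradient of $U$ can be arbitrarily large, but after weighting by $p$ it is controlled by quantities that the diffusion for $\nu$ controls itself.

**Lemma 5.** *For all $y,v\in\mathbb R^d$,*
$$p(y)\langle\nabla U(y),v\rangle^2\le6\langle\nabla W(y),v\rangle^2+13\,d\,\nabla^2W(y)[v].$$

*Proof.* We may take $y\ne x_*$. Put $u=U(y)$, $y_\lambda=y+\lambda v$, $W_1=\langle\nabla W(y),v\rangle$, $W_2=\nabla^2W(y)[v]$ and $B=-\log\beta$. The function $\rho(t)=e^{W(y)-t}\beta(y,t)$ is a probability density on $[u,\infty)$. It satisfies $\rho(u)=p(y)$ and $\rho'=-(1+\partial_tB)\rho$, where $\partial_tB\le0$.

For $t\ge u$ and small $\lambda$, define the smooth function $\theta_\lambda(t)$ by
$$\hat W(y_\lambda,\theta_\lambda(t))=\hat W(y,t)+W(y_\lambda)-W(y).\tag{2}$$
Then $\theta_0(t)=t$ and $\theta_\lambda(u)=U(y_\lambda)$. Let $\zeta(t)$ and $\xi(t)$ be its first two derivatives in $\lambda$ at $0$. Thus $\zeta(u)=\langle\nabla U(y),v\rangle$ and $\xi(u)\ge0$.

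Exponentiating (2) and differentiating in $t$ gives
$$W(y_\lambda)=\theta_\lambda+B(y_\lambda,\theta_\lambda)-\log\theta_\lambda'+\log\rho.$$
Let $B_1(t)$ and $B_2(t)$ be the first two directional derivatives of $B$ at $(y,t)$ in the direction $(v,\zeta(t))$. Differentiating once and twice in $\lambda$,
$$W_1=\zeta+B_1-\zeta',\qquad\rho\,W_2=\rho\,(B_2+\zeta'^2)-(\rho\xi)'.\tag{3}$$
Differentiating (2) twice in $\lambda$ and using convexity of $\hat W$ gives $\xi\,\partial_t\hat W\le W_2$. Since $\partial_t\hat W(y,s)=\rho(s)/\int_s^\infty\rho$, this reads $\rho(s)\xi(s)\le W_2\int_s^\infty\rho$. Integrate the second identity in (3) over $[u,s]$, use $\xi(u)\ge0$, and let $s\to\infty$. We obtain
$$\int_u^\infty\rho\,(B_2+\zeta'^2)\le W_2.\tag{4}$$

Kolesnikov and Livshyts (2021, Theorem 1.2) proved that the standard Gaussian measure $\gamma$ satisfies
$$\gamma(\lambda K+(1-\lambda)L)^{1/(2d)}\ge\lambda\gamma(K)^{1/(2d)}+(1-\lambda)\gamma(L)^{1/(2d)}$$
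for $\lambda\in[0,1]$ and convex sets $K,L$ containing the origin. The set $\sigma^{-1}(\{U\le t\}-y)$ contains the origin whenever $t\ge U(y)$. Hence $\beta^{1/(2d)}$ is concave on the epigraph of $U$, which gives $B_1^2\le2dB_2$. By (3) and (4),
$$\int_u^\infty\rho\,\zeta^2\le3W_1^2+6dW_2.$$
Finally, $-(\rho\zeta^2)'\le\rho\,(2\zeta^2+\zeta'^2)$, and $\rho\zeta^2\to0$ along a sequence tending to infinity. Therefore $\rho(u)\zeta(u)^2\le6W_1^2+12dW_2+W_2$. $\square$

Together with Lemma 4(2), this gives
$$\Xi(v):=p\langle\nabla U,v\rangle^2+\sigma^{-4}\langle b,v\rangle^2\le C\big\{\langle\nabla W,v\rangle^2+d\,\nabla^2W[v]\big\}.\tag{5}$$

Let $\mathcal L=\Delta-\langle\nabla W,\nabla\rangle$ be the Langevin generator for $\nu$, and let $\mathsf T_s=e^{s\mathcal L}$. Write
$$\Gamma_2(g)=\|\nabla^2g\|_{\rm HS}^2+\nabla^2W[\nabla g],\qquad I(f)=\nu(|\nabla f|^2/f).$$
We recall standard consequences of the convexity of $W$; see Bakry et al. (2014, Chapters 3 and 5). The second bound in part 2 is Hamilton's (1993) estimate, which follows from the reverse local log-Sobolev inequality. The bounds in part 4 are from Ledoux (1994) and Bobkov et al. (2001).

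**Lemma 6.** *Let $f$ be bounded above and away from zero, and let $s>0$.*

1. *$C_c^\infty$ is a core for $\mathcal L$, and $\|\mathcal Lg\|_2^2=\nu(\Gamma_2(g))$ on its domain.*
2. *$|\nabla\mathsf T_sf|\le\mathsf T_s|\nabla f|$, and $|\nabla\log\mathsf T_sf|^2\le s^{-1}\log(\sup f/\inf f)$.*
3. *$\frac{\mathrm d}{\mathrm ds}\mathrm{Ent}_\nu(\mathsf T_sf)=-I(\mathsf T_sf)$, and $\frac{\mathrm d}{\mathrm ds}I(\mathsf T_sf)=-2\nu\big(\mathsf T_sf\cdot\Gamma_2(\log\mathsf T_sf)\big)$.*
4. *$\|\mathsf T_sf-f\|_1\le C\sqrt s\,\nu(|\nabla f|)$. If $\nu(f)=1$, then $\mathrm{Ent}_\nu(\mathsf T_sf)\le\mathcal W_2(f\nu,\nu)^2/(4s)$.*

## 3 From convexity to total variation approximation

### 3.1 Comparison of generators

The Dirichlet form of $S^2$ is an average of covariances:
$$\langle\psi,(\mathrm{Id}-S^2)g\rangle=\int\mathrm{Cov}_{S_x}(\psi,g)\,\nu(\mathrm dx).\tag{6}$$
The generator $\mathcal L$ has a representation of the same form. Define
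$$\Theta g(x,y)=\langle y-x,\nabla g(y)\rangle-\sigma^2\Delta g(y)+\sigma^2\mathbf 1_{\{U(x)<U(y)\}}\langle\nabla U(y),\nabla g(y)\rangle.$$

**Lemma 7.** *For $g$ in the domain of $\mathcal L$ and $\psi\in\mathrm L^2(\nu)$,*
$$-\sigma^2\langle\psi,\mathcal Lg\rangle=\int\mathrm{Cov}_{S_x}(\psi,\Theta g(x,\cdot))\,\nu(\mathrm dx),\qquad\iint(\Theta g)^2w\le C\big\{\sigma^2\|\nabla g\|_2^2+d\sigma^4\|\mathcal Lg\|_2^2\big\}.$$

*Proof.* By Lemma 6(1) it suffices to treat $g\in C_c^\infty$. We have $w\,\Theta g=-\sigma^2\,\mathrm{div}_y(w\nabla g(y))$. Its integral in $y$ is $0$, and its integral in $x$ is $-\sigma^2\nu(y)\mathcal Lg(y)$. This proves the identity.

By Lemma 4(3),
$$\int\langle y-x,v\rangle^2S_y(\mathrm dx)\le\sigma^2|v|^2+\langle b(y),v\rangle^2.\tag{7}$$
Integrating first in $x$, we find
$$\iint(\Theta g)^2w\le3\,\nu\big(\sigma^2|\nabla g|^2+\sigma^4(\Delta g)^2+\sigma^4\Xi(\nabla g)\big).$$
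Now use (5), the identity $\langle\nabla W,\nabla g\rangle=\Delta g-\mathcal Lg$, the bound $(\Delta g)^2\le d\,\Gamma_2(g)$, and Lemma 6(1). $\square$

**Corollary 8.** *For $u\in\mathrm L^2(\nu)$, the function $g=(\mathrm{Id}-d\sigma^2\mathcal L)^{-1}u$ satisfies*
$$\sigma^2\|\nabla g\|_2^2+d^{-1}\|u-g\|_2^2\le C\,\mathcal E(S^2,u).$$

*Proof.* Call the left-hand side $a$. Since $u=g-d\sigma^2\mathcal Lg$,
$$a=\sigma^2\|\nabla g\|_2^2+d\sigma^4\|\mathcal Lg\|_2^2=-\sigma^2\langle u,\mathcal Lg\rangle.$$
Lemma 7, (6) and Cauchy–Schwarz give $a\le\mathcal E(S^2,u)^{1/2}(Ca)^{1/2}$. $\square$

### 3.2 Comparison of laws

Fix $D\ge d$, and let
$$\mathcal F=\{f:\ e^{-D}\le f\le e^D,\ \nu(f)\le2\}.$$
This class is preserved by $S$ and $\mathsf T_s$. The next result allows a killing rate $V$, which we will use to count rejections.

**Proposition 9.** *Let $f\in\mathcal F$ satisfy $|\nabla\log f|\le1/\sigma$, and put $\iota=\sigma^2I(f)$. Let $V\ge0$ be bounded, and set $h_t=e^{t(S^2-\mathrm{Id}-V)}f$ and $f_t=\mathsf T_{\sigma^2t}f$. Then for all $t\ge0$,*
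$$\|h_t-f_t\|_1^2\le C\Big\{D\,\iota\log(6/\iota)+\int_0^t\nu(Vf_{t'})\,\mathrm dt'\Big\}.$$

*Proof.* We drop the subscript $t$. Put
$$\mathcal D=\nu\Big(\frac{(f-h)^2}{f+h}\Big),\qquad q=\frac{f-h}{f+h}\in[-1,1].$$
Then $\|f-h\|_1^2\le4\mathcal D$. With $\psi=2q-q^2$ and $\psi_*=-2q-q^2$,
$$\mathcal D'=\langle\psi,\sigma^2\mathcal Lf\rangle+\langle\psi_*,(S^2-\mathrm{Id})h\rangle-\langle\psi_*,Vh\rangle.$$
The last term is at most $3\nu(Vf)$, because $\psi_*\ge0$ where $h\ge f$ and $\psi_*\ge-3$ elsewhere.

The identity
$$\psi(y')f(y)+\psi_*(y')h(y)=(f+h)(y)\big\{q(y)^2-(q(y)-q(y'))^2\big\}$$
gives
$$\langle\psi,(S^2-\mathrm{Id})f\rangle+\langle\psi_*,(S^2-\mathrm{Id})h\rangle=-\iiint(f+h)(y)\,(q(y)-q(y'))^2\,S_x(\mathrm dy)S_x(\mathrm dy')\nu(\mathrm dx).$$
By (6) and Lemma 7, the remaining term is
$$\langle\psi,\sigma^2\mathcal Lf-(S^2-\mathrm{Id})f\rangle=\int\mathrm{Cov}_{S_x}(\psi,F_x)\,\nu(\mathrm dx),\qquad F_x=f-\Theta f(x,\cdot).$$
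For any constant $a_x$, this covariance equals $\iint(\psi(y)-\psi(y'))(F_x(y)-a_x)\,S_x(\mathrm dy)S_x(\mathrm dy')$. Since $|\psi(y)-\psi(y')|\le4|q(y)-q(y')|$, Young's inequality yields
$$\mathcal D'\le4\iint\frac{(F_x(y)-a_x)^2}{f(y)}\,w(x,y)\,\mathrm dx\,\mathrm dy+3\nu(Vf).\tag{8}$$

We now bound the double integral. Put $\phi=\log f$, $v=\nabla\phi$, $\mathcal K=\nu(f\,\Gamma_2(\phi))$ and $\mathcal Q=\nu(f|v|^4)$. By Lemma 6(2), $\sigma|v|\le1$. Decompose
$$F_x=F_x^1+\sigma^2\Delta f-\sigma^2\mathbf 1_{\{U(x)<U\}}\langle\nabla U,\nabla f\rangle,\qquad F_x^1(y)=f(y)-\langle y-x,\nabla f(y)\rangle.$$
Choose $a_x$ so that $g=(F^1_x-a_x)f^{-1/2}$ has mean zero under $S_x$. The Poincaré inequality for $S_x$ gives, in $\mathrm L^2(S_x)$,
$$\|g\|\le\sigma\|f^{-1/2}\nabla F_x^1\|+\tfrac12\|g\|.$$
Moreover,
$$\nabla F^1_x(y)=-\nabla^2f(y)(y-x)=-f\,(\nabla^2\phi+vv^\top)(y-x).$$
Integrate first in $x$, using Lemma 4(3), (7) and $\sigma|v|\le1$. The contribution of $F^1_x$ to (8) is then at most
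$$C\sigma^4\big\{d\mathcal K+\mathcal Q+\nu(f\,\Xi(v))\big\}.$$
Since $\Delta f=f(\Delta\phi+|v|^2)$, the same bound holds for the other two parts of $F_x$.

To control $\Xi(v)$, note that $\sqrt f$ is in the domain of $\mathcal L$ and that
$$\sqrt f\,\langle\nabla W,v\rangle=\sqrt f\,(\Delta\phi+\tfrac12|v|^2)-2\mathcal L\sqrt f.$$
Lemma 6(1) gives $4\|\mathcal L\sqrt f\|_2^2\le2\mathcal K+\frac12\mathcal Q$. Hence $\nu(f\,\Xi(v))\le C(d\mathcal K+\mathcal Q)$ by (5), and so
$$\mathcal D'\le C\sigma^4(d\mathcal K+\mathcal Q)+3\nu(Vf).$$

By Lemma 6(3), $\int_0^\infty\sigma^4\mathcal K\,\mathrm dt\le\iota/2$. By Lemma 6(2) and (3), and since $\iota\le2$,
$$\int_0^\infty\sigma^4\mathcal Q\,\mathrm dt\le\int_0^\infty\min\Big\{1,\frac{2D}t\Big\}\min\Big\{\iota,\frac{4D}t\Big\}\,\mathrm dt=2D\iota\,\{2+\log(2/\iota)\}.$$
As $\mathcal D=0$ at time $0$, the result follows. $\square$

Entropy dissipation supplies a starting point for this comparison. The next lemma is proved in Appendix B.

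**Lemma 10.** *Let $h\in\mathcal F$ and $k\ge1$. There is $i<k$ with $\mathcal E(S^2,\sqrt{S^ih})\le3D/k$. Moreover, for $j\ge0$,*
$$\|S^{k+j}h-S^kh\|_1\le7\sqrt{jD/k},\qquad\|S^kh-e^{k(S^2-\mathrm{Id})/2}h\|_1\le C(D^2/k)^{1/4}.$$

We can now state the main result of this section. By reversibility, $S^kh$ is the density of $(h\nu)S^k$ with respect to $\nu$.

**Theorem 11.** *Let $n\ge\max\{2,D^2\}$ be an integer with $\log n\le D$. Let $0\le h\le e^D$ and $\nu(h)\le1$. There is $f\in\mathcal F$ with $|\nabla\log f|\le\sigma^{-1}\sqrt{8D/n}$ such that*
$$\sup_{k\ge n}\big\|S^kh-\mathsf T_{(k-n)\sigma^2/2}f\big\|_1\le C\Big\{\Big(\frac{D^2}n\Big)^{1/4}+\Big(\frac{D^2\log n}n\Big)^{1/2}\Big\}.$$

*Proof.* Replace $h$ by $\max\{h,e^{-D}\}\in\mathcal F$, at a cost of at most $1/n$. By Lemma 10 there is $i<n/2$ such that $u=\sqrt{S^ih}$ has $\mathcal E(S^2,u)\le6D/n$.

Take $g$ as in Corollary 8. The resolvent is a Markov operator and contracts $\mathrm L^2(\nu)$, so $g^2\in\mathcal F$. Also
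$$\sigma^2I(g^2)\le CD/n,\qquad\|g^2-S^ih\|_1\le\|g-u\|_2\|g+u\|_2\le CD/\sqrt n.$$
Put $\hat f=\mathsf T_{2D\sigma^2}(g^2)$. By Lemma 6,
$$|\nabla\log\hat f|\le1/\sigma,\qquad\sigma^2I(\hat f)\le CD/n,\qquad\|\hat f-g^2\|_1\le CD/\sqrt n.$$

For $k\ge n$, compare successively
$$S^kh,\qquad S^{k-i}\hat f,\qquad e^{(k-i)(S^2-\mathrm{Id})/2}\hat f,\qquad\mathsf T_{(k-i)\sigma^2/2}\hat f.$$
The three differences are bounded by contraction in $\mathrm L^1(\nu)$, by Lemma 10, and by Proposition 9 with $V=0$. Take $f=\mathsf T_{(n-i)\sigma^2/2}\hat f$. Its gradient bound is Lemma 6(2). $\square$

## 4 Acceptance rates away from equilibrium

We now fix the starting point, and translate so that $x_0=0$. The following generalizes (1). Every interior point of the support satisfies it for some $r$, $R$ and $H$.

**Assumption 12.** For some $0<r\le R$ and $H\ge d$, we have $U\le\inf U+H$ on $\mathsf B(0,r)$ and $\int|x|^2\,\pi(\mathrm dx)\le R^2$.

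**Lemma 13.** *Let $f>0$ be bounded and locally Lipschitz. Suppose that $|\nabla\log f|\le G$ and $\langle x,\nabla\log f(x)\rangle\le K$ almost everywhere, with $K\ge0$. Then*
$$\pi(f(1-\alpha))\le\sigma\{G+(H+K)/r\}\,\pi(f).$$

*Proof.* By symmetry, $\pi(f\alpha)$ is the integral of $\varphi_\sigma(x-y)$ against
$$\tfrac12(f(x)+f(y))\min\{\pi(x),\pi(y)\}\ \ge\ \min\{f\pi(x),f\pi(y)\}-\tfrac12|f(x)-f(y)|\min\{\pi(x),\pi(y)\}.$$
The first term on the right integrates to at least $\pi(f)-\frac\sigma2\int|\nabla(f\pi)|$. By log-concavity, $\pi\ge\min\{\pi(x),\pi(y)\}$ on the segment from $x$ to $y$. So the subtracted term integrates to at most $\frac\sigma2\pi(|\nabla f|)$. Thus
$$\pi(f(1-\alpha))\le\sigma G\,\pi(f)+\tfrac\sigma2\,\pi(f|\nabla U|).$$
For $|z|\le r$, convexity gives $\langle\nabla U(x),z-x\rangle\le H$. Hence $r|\nabla U(x)|\le H+\langle x,\nabla U(x)\rangle$. Finally, integration by parts gives
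$$\pi(f\langle x,\nabla U\rangle)=\pi(d\cdot f+\langle x,\nabla f\rangle)\le(d+K)\,\pi(f).\qquad\square$$

To apply this we need to know how far the two processes can travel.

**Lemma 14.** *Suppose that $\sigma\le r/(4\sqrt d)$.*

1. *If $Y_0=0$, then $\mathbb P(\max_{k\le n}|Y_k|\ge a)\le5Hn\sigma^2/a^2$ for all $a>0$.*
2. *Let $(\mathsf X_s)$ have generator $\mathcal L$, and let $D\ge H$. Then $\mathbb P(|\mathsf X_s|>|\mathsf X_0|+6\sqrt{Ds})\le e^{-D}$.*

*Proof.* We have $\hat W(x,t)\ge t$. Since $\varphi_\sigma$ gives mass at least $\frac12$ to $\mathsf B(0,r)$, we also have $\hat W(0,t)\le\max\{t,\inf U+H\}+1$. Convexity of $\hat W$ and $W$, with Lemma 4(2), now gives
$$\langle x,b(x)\rangle\le\sigma^2(H+1),\qquad-\langle x,\nabla W(x)\rangle\le H+1.$$
By Lemma 4(3), $|Y_k|^2+5H\sigma^2(n-k)$ is a nonnegative supermartingale for $k\le n$. This proves part 1.

For part 2, fix $s$ and put $\psi(x)=(|x|^2+Ds)^{1/2}$. Then $|\nabla\psi|\le1$ and $\mathcal L\psi\le3H/\sqrt{Ds}$. By Itô's formula,
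$$|\mathsf X_s|\le|\mathsf X_0|+4\sqrt{Ds}+M_s,$$
where $M$ is a continuous martingale with $\langle M\rangle_s\le2s$. Finally, $\mathbb P(M_s>2\sqrt{Ds})\le e^{-D}$. $\square$

## 5 Convergence and mixing time for RWM

### 5.1 Upper bounds

Let $C_{\rm P}$ and $C_{\rm LS}\in(0,\infty]$ be the Poincaré and log-Sobolev constants of $\pi$, and put
$$t_\pi=\min\{R\sqrt{C_{\rm P}},\,C_{\rm LS}\}.$$
We use three published facts.

- **(F1)** For log-concave $\pi$, $C_{\rm P}\le CR^2$ (Bobkov, 1999). Since $C_{\rm P}\le C_{\rm LS}$, it follows that $cC_{\rm P}\le t_\pi\le CR^2$.
- **(F2)** If $\mu'\le2\mu$ are log-concave probability measures, then $C_{\rm P}(\mu')\le C\,C_{\rm P}(\mu)$ and $C_{\rm LS}(\mu')\le C\,C_{\rm LS}(\mu)$ (Milman, 2009, 2012).
- **(F3)** A $\pi$-reversible Markov kernel satisfies $\|\sup_{j\ge0}|P^j\psi|\|_{\mathrm L^2(\pi)}\le C\|\psi\|_{\mathrm L^2(\pi)}$ (Rota, 1962; Starr, 1966; apply the bound for even powers to $\psi$ and $P\psi$).

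**Theorem 15.** *Let $\pi$ be any log-concave density satisfying Assumption 12. Let $\eta\in(0,\frac12]$ and $\sigma>0$ satisfy*
$$\sigma\le\eta^4\min\{r/H,\ R/H^{3/2}\},\qquad\eta\log(R/\sigma)\le c,$$
*and put $n=\lceil H^2\eta^{-6}\rceil$. Then for all $N\ge C\{n+t_\pi/(\eta\sigma^2)\}$,*
$$\|P^N(0,\cdot)-\pi\|_{\rm TV}\le C\eta+\mathbb P(\tau_n>N/2).$$
*If $\sigma\le\eta^4r/H^{3/2}$, the bound holds without the last term.*

Theorem 1(1) is the case $H=d$, by (F1).

*Proof.* By Appendix B we may impose Assumption 2. Set
$$D=H/\eta,\qquad\ell=\sigma H^{3/2}\eta^{-4}\le R,\qquad G=\sigma^{-1}\sqrt{8D/n},\qquad m=\lceil n+t_\pi/(\eta\sigma^2)\rceil.$$
Each of $\log D$, $\log m$ and $\log(1/\eta)$ is at most $C\log(R/\sigma)\le Cc/\eta$. For $c$ small, $\eta$ is therefore small, and
$$\log n\le1/\eta,\quad D^2/n\le\eta^4,\quad me^{-D}\le\eta^2,\quad\sigma G\le3\eta^2,\quad2D/G\le\ell,\quad G\ell\le3H\eta^{-2}.\tag{9}$$
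Lemma 13 with $f=1$ gives $1-\pi(\alpha)\le\eta^4$. Hence $\nu\le2\pi$ and $\|\nu-\pi\|_{\rm TV}\le\eta^4$. Below, "close" means within $C\eta$ in total variation.

*Step 1: the first $n$ accepted moves.* Let $h\nu$ be the law of $Y_1$ restricted to $\mathsf B(0,r/2)$. By Lemma 4(3), this discards mass at most $\eta$. On that ball $\alpha\ge e^{-H}/2$. By Markov's inequality $\pi(\mathsf B(0,2R))\ge\frac34$, so $\pi(0)\ge\frac34e^{-H}(4R)^{-d}$. For $|y|\le r/2$ we thus have
$$h(y)\le\frac{\varphi_\sigma(y)}{\alpha(0)\alpha(y)\pi(0)}\le6e^{3H}(4R/\sigma)^d\le e^D.$$

Let $f$ be given by Theorem 11. By Lemma 10, shifting the index $k$ by one costs at most $C\eta$. So for every $k\ge n$ the law of $Y_k$ is close to $(\mathsf T_{(k-n)\sigma^2/2}f)\nu$, and the law of $Y_{n+1}$ is also close to $f\nu$.

By Lemma 14(1),
$$\mathbb P\big(\max_{k\le n}|Y_k|\ge\ell/4\big)\le C\eta^2.\tag{10}$$
We may therefore replace $f$ by $\max\{e^{-D},fe^{-G(|x|-\ell)_+}\}$ at a further cost $C\eta$. By (9), the new function satisfies
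$$f\in\mathcal F,\qquad|\nabla\log f|\le2G,\qquad f=e^{-D}\text{ outside }\mathsf B(0,2\ell).$$

*Step 2: rejection rates along the diffusion.* For $s\ge0$ put
$$G_s=\min\{2G,\sqrt{2D/s}\},\qquad\ell_s=2\ell+6\sqrt{Ds},\qquad g_s=(\mathsf T_sf)\,e^{-G_s(|x|-\ell_s)_+}.$$
Lemma 14(2) gives $\nu(\mathsf T_sf-g_s)\le3e^{-D}$. By Lemma 6(2), $|\nabla\log\mathsf T_sf|\le G_s$. Hence $|\nabla\log g_s|\le2G_s$, and $\langle x,\nabla\log g_s\rangle\le0$ for $|x|>\ell_s$. It follows that
$$\langle x,\nabla\log g_s\rangle\le G_s\ell_s\le4G\ell+9D\le CH\eta^{-2}.$$
Lemma 13 now gives $\pi(g_s(1-\alpha))\le C\eta^2\pi(g_s)$. Rearranging, $\nu(g_s(1/\alpha-1))\le C\eta^2$. With $V=\min\{1,(1/\alpha-1)/m\}$, we conclude from (9) that
$$\nu(V\,\mathsf T_sf)\le C\eta^2/m+3e^{-D}\le C\eta^2/m,\qquad s\ge0.$$

*Step 3: counting rejections.* In this paragraph and the next, start $(Y_k)$ from the finite measure $f\nu$. Let $E_0,E_1,\dots$ be independent standard exponential variables. Let $(Z_t)$ visit $Y_0,Y_2,Y_4,\dots$ with these holding times, so that it has generator $S^2-\mathrm{Id}$.

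We apply Proposition 9, with $\iota\le64D/n$. By the Feynman–Kac formula, (9) and Step 2,
$$\mathbb E\big[1-e^{-\int_0^{2m}V(Z_t)\,\mathrm dt}\big]=\nu(f)-\nu(h_{2m})\le\|h_{2m}-\mathsf T_{2m\sigma^2}f\|_1\le C\eta.$$
The event $\sum_{j<m}E_j>2m$ has probability at most $1/m$. Integrating out the $E_j$ therefore gives
$$\mathbb E[1-\Pi]\le C\eta,\qquad\Pi=\prod_{j<m}\{1+V(Y_{2j})\}^{-1}.$$
If $\Pi>\frac12$, then $V(Y_{2j})<1$ for every $j<m$, and Markov's inequality gives
$$\mathbb P\Big(\sum_{j<m}J_{2j}>m\,\Big|\,(Y_k)\Big)\le\sum_{j<m}V(Y_{2j})\le\Pi^{-1}-1\le2(1-\Pi).$$
The final bound is trivial if $\Pi\le\frac12$. So $\sum_{j<m}J_{2j}\le m$ outside an event of measure $C\eta$.

Return to the chain started at $0$. Both $Y_n$ and $Y_{n+1}$ have laws close to $f\nu$, so this estimate covers the even and the odd indices. With $\tau=\tau_{n+2m}$,
$$\mathbb P(\tau-\tau_n>4m)\le C\eta.\tag{11}$$

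*Step 4: convergence of the diffusion.* Put $\bar f=f/\nu(f)$, where $|\nu(f)-1|\le C\eta$, and let $s=m\sigma^2\ge t_\pi/\eta$. We claim that $\|\mathsf T_s\bar f-1\|_1\le C\eta$.

Suppose first that $t_\pi=R\sqrt{C_{\rm P}}$. Since $\ell\le R$ and $\nu\le2\pi$, we have $\mathcal W_2(\bar f\nu,\nu)\le CR$. Lemma 6(3) and (4) give
$$I(\mathsf T_s\bar f)\le\frac2s\,\mathrm{Ent}_\nu(\mathsf T_{s/2}\bar f)\le\frac{CR^2}{s^2}.$$
By (F2),
$$\|\mathsf T_s\bar f-1\|_1^2\le8\,\mathrm{Var}_\nu\big(\sqrt{\mathsf T_s\bar f}\big)\le C\,C_{\rm P}R^2/s^2\le C\eta^2.$$
If instead $t_\pi=C_{\rm LS}$, then (F2) gives $\mathrm{Ent}_\nu(\mathsf T_s\bar f)\le(D+1)e^{-1/(C\eta)}\le\eta^2$ for $c$ small, and Pinsker's inequality applies.

By Step 1, the law of $X_\tau=Y_{n+2m}$ is therefore close to $\pi$.

*Step 5: from the stopping time $\tau$ to a fixed time.* Corollary 8 and (F2) give
$$\mathrm{Var}_\nu(\psi)\le\Gamma\,\mathcal E(S,\psi),\qquad\Gamma=C(d+C_{\rm P}/\sigma^2).$$
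We have $\pi(\alpha)\,\mathcal E(S,\psi)=\mathcal E(P,\psi)$. So if $\psi$ has oscillation at most $1$,
$$\mathrm{Var}_\pi(\psi)\le\pi(\alpha)\mathrm{Var}_\nu(\psi)+1-\pi(\alpha)\le\Gamma\,\mathcal E(P,\psi)+\eta^4.$$
Fix a Borel set $A$, and put $u_j=\mathrm{Var}_\pi(P^j\mathbf 1_A)$. Positivity of $P$ gives $u_j-u_{j+1}\ge(u_j-\eta^4)/\Gamma$. Hence $u_k\le2\eta^2$ for $k=\lceil2\Gamma\log(1/\eta)\rceil$, and $k\le Cm$ by (F1).

Put $\psi=P^k\mathbf 1_A-\pi(A)$ and $\psi^*=\sup_j|P^j\psi|\le1$. By the strong Markov property, Step 4 and (F3),
$$|P^N(0,A)-\pi(A)|\le\mathbb P(\tau>N-k)+\mathbb E\,\psi^*(X_\tau)\le\mathbb P(\tau>N-k)+C\eta.$$
For $N\ge2(4m+k)$, the first claim follows from (11).

*Step 6: small step sizes.* If $\sigma\le\eta^4r/H^{3/2}$, then $\ell\le r$. By (10), the points $Y_0,\dots,Y_n$ lie in $\mathsf B(0,r/4)$ with probability at least $1-C\eta^2$. The convex function $U$ is $(2H/r)$-Lipschitz on $\mathsf B(0,r/2)$. So on $\mathsf B(0,r/4)$,
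$$1-\alpha\le16d\sigma^2/r^2+2H\sigma\sqrt d/r\le C\eta^4.$$
Markov's inequality gives $\mathbb P(\tau_n>2n)\le C\eta^2$. $\square$

### 5.2 Lower bound

Large steps can prevent the chain from leaving its starting point, while small steps make it diffuse slowly. One target exhibits both effects.

**Theorem 16.** *Let $d\ge2$ and $R\ge2r$. For $x=(x_1,x')\in\mathbb R\times\mathbb R^{d-1}$, let*
$$\pi(x)\propto\mathbf 1_{\{|x_1|\le R\}}\,e^{-d|x'|/r}.$$
*Then (1) holds with $x_0=0$. For any $\sigma>0$, if $\|P^N(0,\cdot)-\pi\|_{\rm TV}\le\frac14$, then*
$$N\ge\max\Big\{\frac{R^2}{16\sigma^2},\ \frac34\Big(1+\frac{\sigma\sqrt d}{2r}\Big)^{d-1}\Big\}.$$
*In particular, if $M=d^3R^2/r^2\le e^d$, then $N\ge M/(3136\log^2M)$.*

*Proof.* Under $\pi$, $|x'|$ has a Gamma law with shape $d-1$ and rate $d/r$. So $\pi(|x|^2)\le R^2/3+r^2\le R^2$, and (1) follows.

The acceptance probability factorizes over $x_1$ and $x'$. For $z\sim\mathcal N(0,\sigma^2)$ and $|x_1|\le R$, we have $x_1\,\mathbb E[z\mathbf 1_{\{|x_1+z|\le R\}}]\le0$. Hence $\mathbb E[X_{N,1}^2]\le N\sigma^2$. The hypothesis forces $\mathbb P(|X_{N,1}|\ge R/2)\ge\frac14$, which gives the first bound.

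The hypothesis also forces $N\alpha(0)\ge\mathbb P(X_N\ne0)\ge\frac34$. Put $a=\sigma\sqrt d/r$, and let $Z$ be standard normal. We have $|x'|\ge d^{-1/2}\sum_{i\ge2}|x_i|$, and $|Z|$ stochastically dominates the uniform law on $[0,1]$. Therefore
$$\alpha(0)\le\big(\mathbb Ee^{-a|Z|}\big)^{d-1}\le\Big(\frac{1-e^{-a}}a\Big)^{d-1}\le(1+a/2)^{-(d-1)},$$
which gives the second bound.

If $\sigma\le14\,r\,d^{-3/2}\log M$, the last claim follows from the first bound. Otherwise $a/2\ge7y$, where $y=d^{-1}\log M\le1$. Since $\log(1+7y)\ge2y$, the second bound is then at least $\frac34M$. $\square$

### 5.3 Discussion and comparisons to existing results

**Example 17.** Let $U$ be $\lambda$-strongly convex on an arbitrary convex domain, with no smoothness assumed. Then $C_{\rm LS}\le1/\lambda$. Under (1), RWM mixes from $x_0$ in $\tilde{\mathcal O}(d^2+d^3/(\lambda r^2))$ steps. This includes Gaussian measures under any convex constraint.

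**Example 18.** Let $\pi$ be isotropic and let $x_0$ be its mean. Assumption 12 holds with $r=c$, $H=Cd$ and $R=\sqrt d$ (Lovász and Vempala, 2007), and $C_{\rm P}\le C\log(2d)$ (Klartag, 2023). So RWM mixes from $x_0$ in $\tilde{\mathcal O}(d^{7/2})$ steps.

These results describe the Metropolis chain itself, and do not improve the best query complexity of sampling. For isotropic targets, the annealing scheme of Kook and Vempala (2026) uses about $d^{5/2}$ evaluations. Theorem 16 shows that our bound is optimal over the class (1), but not over subclasses such as that of Example 18.

For smooth, well-conditioned targets, the bounds of Andrieu et al. (2024) are much stronger. They also have explicit constants and logarithmic dependence on the accuracy. Our dependence on $1/\varepsilon$ is polynomial, and we have not optimized its exponent.

The obstruction in Theorem 16 depends on starting exactly at a sharp mode. We have not determined whether a uniformly random start in $\mathsf B(x_0,r/2)$ allows steps of order $r/d$ for every log-concave target. The first part of Theorem 15 indicates that this is a question about the first $\tilde{\mathcal O}(d^2)$ accepted moves alone.

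## Appendix A: Notation

- $\mathsf B(x,r)$ is the closed Euclidean ball, $\nabla^2g[v]=\langle v,\nabla^2g\,v\rangle$, and $\mu(g)=\int g\,\mathrm d\mu$. Measures and their Lebesgue densities share a symbol.
- Unless stated otherwise, norms $\|\cdot\|_1$, $\|\cdot\|_2$ and inner products of functions refer to $\nu$.
- For a $\mu$-reversible kernel $K$, $\mathcal E(K,g)=\mu(g\,(\mathrm{Id}-K)g)$. The kernel is *positive* if $\mu(gKg)\ge0$ for all $g$. In that case $\mathcal E(K,g)\le\mathcal E(K^j,g)\le j\,\mathcal E(K,g)$ for $j\ge1$.
- $\mathrm{Ent}_\mu(f)=\mu(f\log f)-\mu(f)\log\mu(f)$, and $\mathcal W_2$ is the quadratic Wasserstein distance.
- $C_{\rm P}(\mu)$ and $C_{\rm LS}(\mu)$ are the best constants in $\mathrm{Var}_\mu(g)\le C_{\rm P}\,\mu(|\nabla g|^2)$ and $\mathrm{Ent}_\mu(g^2)\le2C_{\rm LS}\,\mu(|\nabla g|^2)$.
- The constants $c,C$ may change between occurrences. $\tilde{\mathcal O}$ hides powers of $\log(2dR/r)$ at fixed accuracy.

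## Appendix B: Additional proofs

*Proof of Lemma 10.* For $g\in\mathcal F$, the inequality $\mathrm{Ent}(g)\ge\mathrm{Var}(\sqrt g)$ and (6) give
$$\nu(g\log g)-\nu(Sg\log Sg)=\int\mathrm{Ent}_{S_x}(g)\,\nu(\mathrm dx)\ge\mathcal E(S^2,\sqrt g).$$
Since $\nu(g\log g)\in[-1,2D]$ on $\mathcal F$, summing over $g=S^ih$ for $i<k$ proves the first claim.

Take $g=S^ih$ with this $i$. By Cauchy–Schwarz and positivity of $S$,
$$\|S^jg-g\|_1\le\iint|g(x)-g(y)|\,S^j(x,\mathrm dy)\,\nu(\mathrm dx)\le4\,\mathcal E(S^j,\sqrt g)^{1/2}\le7\sqrt{jD/k}.$$
Applying the contraction $S^{k-i}$ gives the second claim.

Finally, $e^{k(S^2-\mathrm{Id})/2}=\mathbb E[S^{2\mathsf N}]$, where $\mathsf N$ is Poisson with mean $k/2$. The event $2\mathsf N<k/2$ has probability at most $8/k$. Off this event, $\|S^{2\mathsf N}h-S^kh\|_1\le7(2D|2\mathsf N-k|/k)^{1/2}$. Taking expectations completes the proof. $\square$

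*Removal of Assumption 2 in Theorem 15.* Let
$$\pi_j(x)\propto(\pi*\varphi_{1/j})(x)\,e^{-|x|^2/j}.$$
This density is log-concave and satisfies Assumption 2. It converges to $\pi$ in total variation, and pointwise off the boundary of the support.

For large $j$, $\pi_j$ satisfies Assumption 12 with $(r/2,2R,2H)$ in place of $(r,R,H)$. Convolution with $\varphi_{1/j}$ adds at most $j^{-2}$ to the Poincaré and log-Sobolev constants. So (F2) gives $t_{\pi_j}\le Ct_\pi$ for large $j$.

Replace $\eta$ by $2\eta$. After adjusting $c$, the conditions of Theorem 15 hold for $\pi_j$ with the same $\sigma$, and the new value of $n$ is no larger than the old one. The additional condition in the last sentence of the theorem is also preserved.

Run all the chains with the same Gaussian increments and the same uniform variables. Almost surely, no proposal of the chain for $\pi$ lies on the boundary of the support, and no acceptance test is a tie. For fixed $N$, the first $N$ steps of the chains for $\pi_j$ and $\pi$ therefore coincide for all large $j$. Both conclusions of Theorem 15 pass to the limit. $\square$

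## References

Andrieu, C., Lee, A., Power, S. and Wang, A. Q. (2024). Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. *Ann. Appl. Probab.* 34. arXiv:2211.08959.

Andrieu, C. and Power, S. (2026). A direct approach to transferring Poincaré inequalities from diffusions to Markov chains. arXiv:2612.42881.

Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators.* Springer.

Ball, K., Barthe, F. and Naor, A. (2003). Entropy jumps in the presence of a spectral gap. *Duke Math. J.* 119.

Bobkov, S. G. (1999). Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.* 27.

Bobkov, S. G., Gentil, I. and Ledoux, M. (2001). Hypercontractivity of Hamilton–Jacobi equations. *J. Math. Pures Appl.* 80.

Christensen, O. F., Roberts, G. O. and Rosenthal, J. S. (2005). Scaling limits for the transient phase of local Metropolis–Hastings algorithms. *J. R. Stat. Soc. B* 67.

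Hamilton, R. S. (1993). A matrix Harnack estimate for the heat equation. *Comm. Anal. Geom.* 1.

Kannan, R., Lovász, L. and Montenegro, R. (2006). Blocking conductance and mixing in random walks. *Combin. Probab. Comput.* 15.

Kannan, R., Lovász, L. and Simonovits, M. (1997). Random walks and an $O^*(n^5)$ volume algorithm for convex bodies. *Random Structures Algorithms* 11.

Klartag, B. (2023). Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inven. Anal.*

Kolesnikov, A. V. and Livshyts, G. V. (2021). On the Gardner–Zvavitch conjecture: symmetry in inequalities of Brunn–Minkowski type. *Adv. Math.* 384. arXiv:1807.06952.

Kook, Y. and Vempala, S. S. (2025). Faster logconcave sampling from a cold start in high dimension. arXiv:2505.01937.

Kook, Y. and Vempala, S. S. (2026). Thin-shell stability of Gaussian cooling: logconcave sampling with sesteric complexity from a cold start. arXiv:2609.15884.

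Ledoux, M. (1994). A simple analytic proof of an inequality by P. Buser. *Proc. Amer. Math. Soc.* 121.

Lee, Y. T. and Vempala, S. S. (2018). Stochastic localization + Stieltjes barrier = tight bound for log-Sobolev. *Proc. STOC.*

Liu, S. and Tong, X. T. (2026). Spectral gap of Metropolis algorithms for non-smooth distributions under isoperimetry. arXiv:2601.21763.

Lovász, L. and Simonovits, M. (1993). Random walks in a convex body and an improved volume algorithm. *Random Structures Algorithms* 4.

Lovász, L. and Vempala, S. (2006). Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. *Proc. FOCS.*

Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30.

Milman, E. (2009). On the role of convexity in isoperimetry, spectral gap and concentration. *Invent. Math.* 177.

Milman, E. (2012). Properties of isoperimetric, functional and transport-entropy inequalities via concentration. *Probab. Theory Related Fields* 152.

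Power, S. (2026). Robustness of random-walk Metropolis for steep potentials. arXiv:2608.20279.

Roberts, G. O., Gelman, A. and Gilks, W. R. (1997). Weak convergence and optimal scaling of random walk Metropolis algorithms. *Ann. Appl. Probab.* 7.

Rota, G.-C. (1962). An "Alternierende Verfahren" for general positive operators. *Bull. Amer. Math. Soc.* 68.

Starr, N. (1966). Operator limit theorems. *Trans. Amer. Math. Soc.* 121.

Yang, J., Roberts, G. O. and Rosenthal, J. S. (2020). Optimal scaling of random-walk Metropolis algorithms on general target distributions. *Stochastic Process. Appl.* 130.

Yau, H.-T. (1991). Relative entropy and hydrodynamics of Ginzburg–Landau models. *Lett. Math. Phys.* 22.
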